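# Lie brackets and the minimax risk of a map between riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point $\theta$ of a compact submanifold of euclidean space is observed in gaussian white noise of size $\epsilon$, and its image under a smooth map $\gamma$ is to be estimated. We determine the minimax risk up to $O(\epsilon^4)$ when $|d\gamma|^2$ has a unique, non-degenerate maximum. The answer is not a power series. Its exponents are $2,\,3,\,7/2,\,15/4,\,31/8,\dots$, and the coefficients of the fractional powers are given explicitly by the Lie brackets of the gradients of $\gamma$. The same brackets give the least dimension of a submodel that is as hard as the whole model to a prescribed order. Neither constant rank nor hypoellipticity is assumed. For degenerate maxima of finite order we find the size of the second term.

## 1. Introduction

A function of an unknown state is harder to estimate at some states than at others. To first order, the minimax risk depends only on the hardest state. By Stein's principle of the least favourable submodel [17], it depends only on as many directions at that state as there are quantities to estimate. This paper determines what else it depends on.

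Levit [13, 14] and Bickel [3] related second-order minimax risks to elliptic eigenvalue problems. Landsman and Levit [12] treated a scalar parameter in the presence of a nuisance parameter, where a single vector field governs the problem. Butler and Levit [4, 5] passed to maps between manifolds, where there are several vector fields which need not commute. Recent work on manifolds includes first-order minimax theory [19] and small-noise expansions for a fixed prior [10]. It is classical that the failure to commute can obstruct an orthogonal choice of nuisance parameters [1, 6]. To our knowledge, its effect on the minimax risk has not been computed.

The setting is that of [4]. Let $\Theta$ be an $n$-dimensional submanifold of a euclidean space $\mathbf E$, with inclusion $\iota$ and the induced metric, and let $\gamma:\Theta\to\Lambda$ be smooth. One observes $X=\theta+\epsilon\xi$, where $\xi$ is a standard gaussian vector. For measurable $g:\mathbf E\to\Lambda$, put
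$$R_\epsilon(g,\theta)=\mathbb E\,\mathrm{dist}(g(X),\gamma(\theta))^2,\qquad r_\epsilon(\Theta)=\inf_g\sup_{\theta\in\Theta}R_\epsilon(g,\theta).\tag{1}$$
Embed $\Lambda$ isometrically in some $\mathbb R^N$ by Nash's theorem, and write
$$Z_i=\nabla\gamma^i,\qquad e=|d\gamma|^2=\sum_i|Z_i|^2 .$$
The fields $Z_i$ span the singular distribution $(\ker d\gamma)^\perp$.

Butler and Levit attach a Schrödinger operator to these data [4, §5]. Give its sub-laplacian the non-positive sign, as their expansion of the Bayesian risk requires. The top of its spectrum is then, up to $O(\epsilon^2)$,
$$\alpha_\epsilon=\sup\Big\{\int_\Theta \Big(e\,\omega^2-4\epsilon^2\sum_i(Z_i\omega)^2\Big)\ :\ \omega\in C^\infty(\Theta),\ \int_\Theta\omega^2=1\Big\}.\tag{2}$$
They remark that this is a singular perturbation problem, and they expand $\alpha_\epsilon$ only for constant $e$. Brackets enter their discussion qualitatively, through hypoellipticity. We ask: *do the brackets $[Z_i,Z_j]$ change the minimax risk, and if so, at what order and by how much?*

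### 1.1. Results

Theorem 3.3 shows that $r_\epsilon(\Theta)=\epsilon^2\alpha_\epsilon+O(\epsilon^4)$ for every smooth map. This does not follow from the expansion in [4], which is for a fixed prior, because the relevant priors concentrate as $\epsilon\to0$.

The main result is Theorem 4.4. If $e$ has a unique, non-degenerate maximum at $p$, then
$$r_\epsilon(\Theta)=\epsilon^2\Big\{e(p)-\sum_{m\ge0}(2\epsilon)^{2-2^{-m}}\operatorname{Tr}\sqrt{K_m}\Big\}+O(\epsilon^4),$$
where the $K_m$ are explicit non-negative matrices, at most $n$ of them non-zero. If $\gamma$ has constant rank near $p$, only $K_0$ and $K_1$ can occur. In that case the $\epsilon^{7/2}$ term is present exactly when the Frobenius condition for $(\ker d\gamma)^\perp$ fails at $p$. At a singular point of $\gamma$, all $n$ terms can occur. Theorem 4.5 treats degenerate maxima.

Theorem 5.1 finds, at each order of this expansion, the least dimension of a least favourable submodel. For a submersion onto a $k$-manifold, $k$ dimensions reproduce the leading term, but as many as $k(k+1)/2$ may be needed to reproduce the next one.

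### 1.2. Note to Reader

The following heuristic explains the exponents; it is not used in the proofs. Measure risks in units of $\epsilon^2$. A prior with variance $v_0$ along the $Z_i(p)$ loses $v_0$ by straying from the maximum and $\epsilon^2/v_0$ by being informative, so $v_0\approx\epsilon$. At distance $\sqrt{v_0}$ from $p$, the fields have tilted by about $\sqrt{v_0}$ into new directions, and the brackets measure the part of this tilt that no change of coordinates removes. A variance $v_1$ in the new directions loses $v_1+\epsilon^2v_0/v_1$. Fields that vanish at $p$ continue the process, and $v_m\approx\epsilon\sqrt{v_{m-1}}$.

The term $m=0$ is the familiar harmonic approximation [15, 16]. A hierarchy of oscillators on different scales also occurs for magnetic wells [9]. No result of those papers is used here.

Section 2 constructs the $K_m$. Section 3 reduces (1) to (2), and section 4 expands (2). Section 5 concerns submodels and priors, and section 6 computes examples.

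All of $\Theta$, its submodels and $\Lambda$ are taken to be closed connected manifolds, except that $\Lambda$ may also be a euclidean space. The letters $c,C$ denote positive constants independent of the small parameter.

## 2. Brackets at a Well

In this section $Z_1,\dots,Z_N$ are arbitrary smooth vector fields on $\Theta$. A *well* is a smooth function $V\ge0$ with exactly one zero $p$, at which its hessian is positive definite. We assume that some $Z_i(p)\neq0$.

### 2.1. The operators $K_m$

Give $T=T_p\Theta$ the inner product $Q=\frac12\nabla dV|_p$. In sections 2 and 4, norms, adjoints and projections on $T$ refer to $Q$, and $Q$ is used to identify tensors in $T\otimes T$ with operators.

A constant orthogonal transformation of the family $(Z_i)$ preserves $\sum(Z_i\omega)^2$. We may therefore suppose that the vectors $z_i=Z_i(p)$ are orthogonal, with lengths $a_i>0$ for $i\le k$ and $a_i=0$ for $i>k$. For $i>k$, the field $Z_i$ has a well-defined derivative $L_i:T\to T$ at $p$. Define
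$$K_0=\sum_i z_i\otimes z_i,\qquad K_1=\sum_{i\le k,\ i<j}\frac{b_{ij}\otimes b_{ij}}{2(a_i+a_j)},\qquad K_m=\frac12\sum_{i>k}\mathrm{pr}_m\,L_i\sqrt{K_{m-1}}\,L_i^*\,\mathrm{pr}_m\quad(m\ge2).\tag{3}$$
Here, recursively, $T_m$ is the image of $K_m$, $E_m=T_0\oplus\dots\oplus T_m$ with $E_{-1}=0$, $\mathrm{pr}_m$ is the projection onto $E_{m-1}^\perp$, and $b_{ij}=\mathrm{pr}_1[Z_i,Z_j](p)$. Thus
$$E_0=\operatorname{span}\{z_i\},\quad E_1=E_0+\operatorname{span}\{[Z_i,Z_j](p)\},\quad E_m=E_{m-1}+\sum_{i>k}L_iE_{m-1}\quad(m\ge2).$$
Put $\kappa_m=\operatorname{Tr}\sqrt{K_m}$. There is an $m_*\le n-1$ such that $\kappa_m>0$ exactly for $m\le m_*$.

**Lemma 2.1.** *As tensors, $K_0,\dots,K_m$ are determined by the $z_i$ together with, for $v\in E_{m-1}$, the derivatives $\partial_vZ_i(p)$ in a chart and the functionals $Q(v,\cdot)|_{E_m}$.*

*If these data are kept, while the inner product on $T_m$ becomes $Q(J\cdot,\cdot)$, then $\kappa_0,\dots,\kappa_{m-1}$ are unchanged and $\kappa_m$ becomes $\operatorname{Tr}\big(K_m^{1/2}JK_m^{1/2}\big)^{1/2}$. If $J\ge1$ and $J\neq1$, this exceeds $\kappa_m$.*

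*Proof.* The first assertion is read from (3). For the new inner product, the tensor $K_m$ defines the operator $K_mJ$ on $T_m$, which is similar to $K_m^{1/2}JK_m^{1/2}$. Finally, $K_m$ is invertible on $T_m$ and the trace of the square root is strictly monotone. ∎

### 2.2. An adapted chart

**Lemma 2.2.** *There is a smooth map $y:\Theta\to T$, with $y(p)=0$ and $d_py=\mathrm{id}$, such that $Z_iy=z_i+A_iy+O(V)$, where the linear maps $A_i$ satisfy*

1. *$A_iz_j=-\dfrac{a_j}{a_i+a_j}[Z_i,Z_j](p)$ for $j\le k$;*
2. *$A_i=0$ on $E_0^\perp$ for $i\le k$, and $A_i=L_i$ for $i>k$;*
3. *$A_iE_m\subset E_{m+1}$ for all $m$.*

*Proof.* Any $y$ with this 1-jet has such an expansion, with $A_jz_i-A_iz_j=[Z_i,Z_j](p)$. The remainder estimate is global because $V$ is bounded below away from $p$. For $i>k$, (1) and (2) are automatic.

For $i\le k$, let $A_i'$ be the maps prescribed by (1) and (2). They satisfy the same bracket relation, so $(A_i'-A_i)z_j$ is symmetric in $i,j\le k$. Hence there is a symmetric bilinear map $B$ with $B(z_i,\cdot)=A_i'-A_i$ for $i\le k$. Replace $y$ by $y+\frac12B(y,y)$. Part (3) follows from (1) and (2). ∎

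### 2.3. Integration by parts

Fix $M\le m_*$. For variables $Y_m\in T_m$, $0\le m\le M$, let
$$\Psi=\tfrac12\sum_{m\le M}\langle K_m^{-1/2}Y_m,Y_m\rangle .$$
Under the probability density proportional to $\exp(-2\Psi)$, the $Y_m$ are independent centred gaussians with covariances $\frac12\sqrt{K_m}$. Let $\mathbb A_m$ be the average over $Y_0,\dots,Y_m$, and let $\mathcal N_m$ be the space of polynomials that it annihilates. By convention $\mathbb A_{-1}$ is the identity and $\mathcal N_{-1}=0$. A polynomial that is odd in $Y_m$ lies in $\mathcal N_m$.

Put $v_{i,0}=z_i$, and $v_{i,m}=\mathrm{pr}_mA_iY_{m-1}\in T_m$ for $m\geq1$. With $\nabla_m$ the gradient in $Y_m$, define
$$D_{i,m}=\langle v_{i,m},\nabla_m\rangle,\qquad D_{i,m}^*=-D_{i,m}+2(D_{i,m}\Psi).$$

**Lemma 2.3.** *Let $P$ denote a polynomial, and $\Phi$ a polynomial in $Y_m,\dots,Y_M$ only.*

1. *$D_{i,m}^*P\in\mathcal N_m$.*
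2. *$\mathbb A_{m-1}\sum_iv_{i,m}\otimes v_{i,m}=K_m$.*
3. *If $j<m$, then $\sum_iD_{i,j}^*D_{i,m}\Phi\in\mathcal N_{j-1}$.*
4. *If $P\in\mathcal N_m$, there is a $\Phi$ such that $P-\sum_iD_{i,m}^*D_{i,m}\Phi\in\mathcal N_{m-1}$.*

*Proof.* (1) is integration by parts in $Y_m$.

(2) For $m\ne1$ this follows from the definition of $K_m$ and Lemma 2.2(2). For $m=1$, write $Y_0=\sum_{j\le k}U_jz_j$. The $U_j$ are independent with variances $1/(2a_j)$, and
$$v_{i,1}=-\sum_{j\le k}\frac{a_jU_j}{a_i+a_j}\,b_{ij}.\tag{4}$$
The average is therefore $\sum_i\sum_{j\le k}\frac{a_j}{2(a_i+a_j)^2}\,b_{ij}\otimes b_{ij}$. Pairing $(i,j)$ with $(j,i)$ gives $K_1$.

(3) If $j\ge1$, each summand is linear in $Y_{j-1}$. If $j=0$ and $m\ge2$, then for each $i$ one of $v_{i,0}$, $v_{i,m}$ vanishes. If $j=0$ and $m=1$, then $D_{i,0}^*=2a_iU_i-\partial/\partial U_i$ for $i\le k$, and the sum vanishes by (4) because $b_{ij}=-b_{ji}$.

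(4) By part (2),
$$\mathbb A_{m-1}\sum_iD_{i,m}^*D_{i,m}\Phi=-\operatorname{Tr}(K_m\nabla_m^2\Phi)+2\langle\sqrt{K_m}\,Y_m,\nabla_m\Phi\rangle .$$
This Ornstein–Uhlenbeck operator is diagonal in the Hermite polynomials of $Y_m$, and only the constant one has eigenvalue zero. Its range thus contains $\mathbb A_{m-1}P$, whose average over $Y_m$ vanishes. ∎

## 3. Minimax Estimators

Return to $Z_i=\nabla\gamma^i$. Section 5 will need an additional smooth function $q$ on $\Theta$. Let
$$r_\epsilon[q]=\inf_g\sup_\theta\{R_\epsilon(g,\theta)+\epsilon^2q(\theta)\},$$
and let $\alpha_\epsilon[q]$ be (2) with $e+q$ in place of $e$.

**Lemma 3.1.** $r_\epsilon[q]\ge\epsilon^2\alpha_\epsilon[q]-C\epsilon^4$.

*Proof.* This is the van Trees argument [8]. In (2) it suffices to take $\omega>0$, as one sees by normalising $(\omega^2+t)^{1/2}$ and letting $t\downarrow0$. Give $\theta$ the prior $\lambda=\omega^2$, and let $\rho(\theta,x)$ be the joint density of $(\theta,X)$. Let $\tau=\operatorname{div}\nabla\gamma$, taken componentwise, and
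$$\zeta=\epsilon^2\rho^{-1}\operatorname{div}_\theta(\rho\nabla\gamma)=\epsilon\,d\gamma(\xi^\top)+\epsilon^2\big(\tau+d\gamma(\nabla\log\lambda)\big),$$
where $\xi^\top$ is the tangential part of $\xi$.

We have $\mathrm{dist}(g,\gamma)^2\ge|g-\gamma|^2\ge2\langle g-\gamma,\zeta\rangle-|\zeta|^2$. For each $x$, integration by parts gives $\int\langle g(x)-\gamma,\zeta\rangle\rho\,d\theta=\epsilon^2\int e\rho\,d\theta$. Hence the Bayesian risk of any $g$ is at least
$$\epsilon^2\int\lambda e-\epsilon^4\int\lambda\,|\tau+d\gamma(\nabla\log\lambda)|^2 .$$
The last integral equals $4\int\sum(Z_i\omega)^2+\int\omega^2\big(|\tau|^2-2\operatorname{div}(d\gamma^*\tau)\big)$, and the second of these terms is bounded independently of $\omega$. Add $\epsilon^2\int\lambda q$ and take the supremum over $\omega$. ∎

For the upper bound, the natural candidate is the estimator of [4], whose correction term is $\epsilon^2d\gamma(\nabla\log\lambda)$. We have no uniform control of the derivatives of this term. The remedy is to average it over a second, independent copy of the noise. This lowers its variance by enough to pay for the error terms.

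**Lemma 3.2.** *Let $\gamma:\Theta\to\mathbb R^N$ be an immersion and $\epsilon\le1$. There is an estimator $G$ such that, for all $\theta$ and $\xi$,*
$$R_\epsilon(G,\theta)+\epsilon^2q(\theta)\le\epsilon^2\alpha_\epsilon[q]+C\epsilon^4,\qquad|G(\theta+\epsilon\xi)-\gamma(\theta)|\le C\epsilon(1+|\xi|).$$
*The constant depends only on $\Theta$, $N$, $q$ and a bound for the $C^4$ norm of $\gamma$.*

*Proof.* The problem (2) is now elliptic, so $\alpha=\alpha_\epsilon[q]$ has a smooth eigenfunction $\omega>0$. Note that $|\alpha|\le\max|e+q|$. In terms of $b=2\epsilon\,d\gamma(\nabla\log\omega)$, the eigenvalue equation is
$$|b|^2+2\epsilon\operatorname{div}(d\gamma^*b)=\alpha-e-q.\tag{5}$$

*Step 1: extension to $\mathbf E$.* Let $\pi$ be the projection of a tubular neighbourhood onto $\Theta$. Let $\chi$ be a cut-off supported in that neighbourhood and equal to $1$ near $\Theta$, and let $\ell=d\pi^*(d\pi\,d\pi^*)^{-1}$. For a vector field $Z$ on $\Theta$, the expression $\operatorname{div}(\ell\,Z\circ\pi)-(\operatorname{div}Z)\circ\pi$ is linear over $C^\infty(\Theta)$, because $d\pi\,\ell=\mathrm{id}$. It therefore contains no derivatives of $Z$. Put
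$$\Gamma=\chi\,\gamma\circ\pi,\qquad\beta=\chi\,b\circ\pi,\qquad A=\chi\,\ell\,(d\gamma^*\circ\pi).$$
Multiplying (5) by $\chi^2$ gives, on all of $\mathbf E$,
$$|\beta|^2+2\epsilon\operatorname{div}(A\beta)-2\epsilon\langle u,\beta\rangle=f,\qquad f=\chi^2\,(\alpha-e-q)\circ\pi,$$
where $u$ is built from $\chi,\pi,d\gamma$ alone. The maps $\Gamma,A,u,f$ have compact support and bounded $C^3$ norms, and $A^*=d\Gamma$ on $\Theta$.

Let $x\in\mathbf E$, let $\eta$ be a centred gaussian with covariance $t\cdot\mathrm{id}$, $t\in\{1,2\}$, and let $X'=x+\epsilon\eta$. Gaussian integration by parts [18] gives
$$\mathbb E|\beta(X')|^2+\mathbb E\big\langle\beta(X'),\tfrac2tA(X')^*\eta-2\epsilon u(X')\big\rangle=\mathbb Ef(X').\tag{6}$$
By the Cauchy–Schwarz inequality, $\mathbb E|\beta(X')|^2\le C$. In particular $\bar\beta(x)=\mathbb E\,\beta(x+\epsilon\xi')$ satisfies $|\bar\beta|\le C$, where $\xi'$ is an independent copy of $\xi$.

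*Step 2: the estimator.* From now on take $x=\theta$ and $\eta=\xi+\xi'$, so that $t=2$ and $\bar\beta(X)=\mathbb E[\beta(X')\mid\xi]$. Put $H_1=(\partial_\eta A(\theta))^*\eta-2u(\theta)$. Taylor expansion of $A,u,f$ in (6) yields
$$\mathbb E|\beta(X')|^2+\mathbb E\langle\beta(X'),d_\theta\Gamma\,\eta+\epsilon H_1\rangle=\alpha-e(\theta)-q(\theta)+O(\epsilon^2).\tag{7}$$
Put $H_2=\frac12\nabla d\Gamma_\theta(\xi,\xi)+v(\theta)$, where the smooth map $v:\Theta\to\mathbb R^N$ is defined by the condition $\mathbb E(2H_2-H_1)=0$. Define
$$G=\Gamma+\epsilon\bar\beta+\epsilon^2\chi\,v\circ\pi .$$
The second assertion of the lemma is clear. Moreover,
$$\epsilon^{-1}(G(X)-\gamma(\theta))=d_\theta\Gamma\,\xi+\epsilon H_2+\bar\beta(X)+O(\epsilon^2(1+|\xi|^3)).$$
Since $H_2$ is even in $\xi$, and $X'$ is symmetric in $\xi$ and $\xi'$,
$$\epsilon^{-2}R_\epsilon(G,\theta)=e(\theta)+\mathbb E\langle\beta(X'),d_\theta\Gamma\,\eta+2\epsilon H_2\rangle+\mathbb E|\bar\beta(X)|^2+O(\epsilon^2).\tag{8}$$

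*Step 3: the variance.* Let $\sigma^2=\mathbb E|\beta(X')-\mathbb E\beta(X')|^2$. The conditional expectations of $\beta(X')-\mathbb E\beta(X')$ given $\xi$ and given $\xi'$ are projections onto orthogonal subspaces, and they have equal norms. Hence
$$\mathbb E|\bar\beta(X)|^2\le\mathbb E|\beta(X')|^2-\tfrac12\sigma^2 .$$
Together with (7) and (8), this gives
$$\epsilon^{-2}R_\epsilon(G,\theta)+q(\theta)\le\alpha+\epsilon\,\mathbb E\langle\beta(X'),2H_2-H_1\rangle-\tfrac12\sigma^2+C\epsilon^2 .$$
As $2H_2-H_1$ is centred, the expectation is at most $C\sigma$. Finally, $C\epsilon\sigma-\frac12\sigma^2\le\frac12C^2\epsilon^2$. ∎

**Theorem 3.3.** *For every smooth $\gamma:\Theta\to\Lambda$ and every smooth $q$,*
$$r_\epsilon[q]=\epsilon^2\alpha_\epsilon[q]+O(\epsilon^4).$$

*Proof.* Only the upper bound remains. Apply Lemma 3.2 to the immersion $(\gamma,\epsilon\iota):\Theta\to\mathbb R^N\oplus\mathbf E$. Its $C^4$ norm is bounded, and its eigenvalue is at most $\alpha_\epsilon[q]+n\epsilon^2$. Let $G$ be the $\mathbb R^N$ component of the resulting estimator. If $\Lambda$ is euclidean, we are done.

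Otherwise let $g$ be a measurable choice of a point of $\Lambda$ nearest to $G$, and put $d=|g-\gamma(\theta)|\le2|G-\gamma(\theta)|$. Since $\Lambda$ is compact and $G-g$ is normal to it,
$$\mathrm{dist}(g,\gamma(\theta))^2\le d^2+Cd^4,\qquad|G-\gamma(\theta)|^2\ge d^2+|G-g|^2-C|G-g|d^2\ge d^2-C^2d^4 .$$
Thus $\mathrm{dist}(g,\gamma(\theta))^2\le|G-\gamma(\theta)|^2+C|G-\gamma(\theta)|^4$. The last term has expectation $O(\epsilon^4)$. ∎

## 4. An Expansion of the Minimax Risk

For $0<h\le1$ and $V\ge0$, let
$$\mathcal E(\omega)=\int_\Theta \Big(h^2\sum_i(Z_i\omega)^2+V\omega^2\Big),\qquad\delta_h(V)=\inf_{\|\omega\|_2=1}\mathcal E(\omega).$$
With $V=\max e-e$, we have $\alpha_\epsilon=\max e-\delta_{2\epsilon}(V)$. For smooth functions $F_i$ and Lipschitz $\omega$, integration by parts gives
$$\mathcal E(\omega)=\sum_i\|hZ_i\omega+F_i\omega\|_2^2+\int W[F]\,\omega^2,\qquad W[F]=V+\sum_i\big(h\operatorname{div}(F_iZ_i)-F_i^2\big).\tag{9}$$

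### 4.1. Non-degenerate maxima

Let $V$ be a well, and use the notation of section 2. The aim is to choose $F$ so that $W[F]$ is nearly constant. The scales $s_m=h^{1-2^{-m-1}}$ satisfy
$$s_0^2=h,\qquad s_{m+1}^2=hs_m,\qquad h\le s_{m+1}\le s_m.$$
Fix $M\le m_*$, and make the $Y_m$ into functions on $\Theta$ by writing
$$y=\sum_{m\le M}s_mY_m+w,\qquad w\perp E_M .$$
Let $\Pi$ denote a power of $1+V/h+\sum_{m\le M}|Y_m|$; the exponent is independent of $h$ but may change from line to line. Put $D_i=\sum_{m\le M}s_mD_{i,m}$ and $D_i^*=\sum_{m\le M}s_mD_{i,m}^*$. By Lemma 2.2, for every polynomial $P$ in the $Y_m$,
$$hZ_iP=D_iP+\sum_{m\le M}\frac h{s_m}\langle\rho_{i,m},\nabla_mP\rangle,\qquad\rho_{i,m}=\sum_{l=m}^Ms_lA_i^{ml}Y_l+O(|w|+V),\tag{10}$$
where $A_i^{ml}:T_l\to T_m$ is a block of $A_i$. In particular $hZ_iP=D_iP+O((h+|w|)\Pi)$.

Call a function *small* if it is $O(h(h+|w|)\Pi)$ uniformly on $\Theta$. Call it *removable* if it differs by a small function from $h\sum_iD_i^*G_i$, where the $G_i$ are polynomials whose degrees and coefficients stay bounded as $h\to0$. Removable functions may be added, and multiplied by bounded functions of $h$. We write $\equiv$ for equality modulo removable functions.

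**Lemma 4.1.** *If $m\le M$ and $P\in\mathcal N_m$, then $hs_mP\equiv0$.*

*Proof.* We first show by upward induction on $m$ that for each $P\in\mathcal N_m$ there are $P_l\in\mathcal N_l$, independent of $h$, with
$$hs_mP\equiv\sum_{m<l\le M}hs_lP_l.\tag{11}$$
Multiplying (11) by $s_{m+1}/s_m$ gives $hs_{m+1}P\equiv0$, because $hs_ls_{m+1}/s_m\le h^2$ for $l>m$. So in proving (11) at level $m$, we may assume that $hs_j\mathcal N_{j-1}\equiv0$ for all $j\le m$. For $j=0$ this is trivial.

Take $\Phi$ from Lemma 2.3(4) and $G_i=D_{i,m}\Phi$. Then
$$0\equiv h\sum_iD_i^*G_i=\sum_{j\le M}hs_j\sum_iD_{i,j}^*D_{i,m}\Phi .$$
The terms with $j<m$ are removable by Lemma 2.3(3). The term $j=m$ is $\equiv hs_mP$. The terms with $j>m$ lie in $hs_j\mathcal N_j$ by Lemma 2.3(1). This proves (11).

For $m=M$ the sum in (11) is empty, so the lemma follows by downward induction. ∎

**Proposition 4.2.** *Let $\Sigma_M=\sum_{m\le M}\kappa_ms_m^2$. There are smooth functions $F_i=D_i\Psi+O(h\Pi)$ such that $W[F]-\Sigma_M-|w|^2$ is small.*

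*Proof.* Let $F_i^0=D_i\Psi$. By (10), $W[F^0+hG]$ differs from $W[F^0]-h\sum D_i^*G_i$ by a small function. It therefore suffices to prove that $W[F^0]\equiv\Sigma_M+|w|^2$. We use Lemma 4.1 throughout.

*(a) The potential.* We have $V=|y|^2+V_3(y)+O(V^2)$, with $V_3$ a cubic form. The remainder is small, and so are the terms of $V_3$ that contain $w$. Terms with at least two factors from $Y_1,\dots,Y_M$ are small because $s_0s_1^2=h^2$. Each remaining term is $hs_l$ times a polynomial odd in $Y_l$, for some $l\ge0$. Hence
$$V\equiv\sum_{m\le M}s_m^2|Y_m|^2+|w|^2 .$$

*(b) The divergence.* Since $\operatorname{div}Z_i$ is constant up to $O(\sqrt V)$, and $D_{i,m}\Psi$ is odd in $Y_m$, we have $hF_i^0\operatorname{div}Z_i\equiv0$. Next apply (10) to $F_i^0$. Here
$$\nabla_mF_i^0=s_mK_m^{-1/2}v_{i,m}+s_{m+1}\cdot(\text{a linear function of }Y_{m+1}),$$
with the second summand absent for $m=M$. The remainder in $\rho_{i,m}$ contributes a small function. Apart from it, the first summand contributes, for each $l\ge m$, the factor $hs_l$ times a polynomial odd in $Y_l$. For $l=m$, the second summand contributes $hs_{m+1}$ times a polynomial odd in $Y_{m+1}$. For $l>m$ its contribution is small, because $hs_ls_{m+1}/s_m\le h^2$. Hence
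$$h\operatorname{div}(F_i^0Z_i)\equiv D_i^2\Psi .$$

*(c) The main terms.* Since $D_{i,m}D_{i,j}\Psi=0$ for $j<m$, parts (a) and (b) give
$$W[F^0]\equiv|w|^2+\sum_ms_m^2\Big(|Y_m|^2+\sum_i\big(D_{i,m}^2\Psi-(D_{i,m}\Psi)^2\big)\Big)-\sum_{j<m}s_js_m\sum_iD_{i,j}^*D_{i,m}\Psi .$$
By Lemma 2.3(2), $\mathbb A_{m-1}$ sends the coefficient of $s_m^2$ to $|Y_m|^2+\kappa_m-|Y_m|^2=\kappa_m$. So that coefficient differs from $\kappa_m$ by an element of $\mathcal N_{m-1}$. The difference is zero for $m=0$, and for $m\ge1$ it contributes a removable term because $s_m^2=hs_{m-1}$.

Only the $m$-th summand of $\Psi$ contributes to $D_{i,m}\Psi$. By Lemma 2.3(3), the coefficient of $s_js_m$ therefore lies in $\mathcal N_{j-1}$. It vanishes for $j=0$, and for $j\ge1$ it contributes a removable term because $s_js_m\le hs_{j-1}$. ∎

**Proposition 4.3.** *For every well $V$,*
$$\delta_h(V)=\sum_{m\ge0}\kappa_m\,h^{2-2^{-m}}+O(h^2).$$

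*Proof.* The sum is $\Sigma_{m_*}$.

*Upper bound.* Take $M=m_*$. Then $E_M$ is invariant under all the $A_i$, so $Z_iw=O(|w|+V)$. Let $\omega$ be the $L^2$ normalisation of $\chi\exp(-\Psi-|w|^2/2h^2)$, where the cut-off $\chi$ equals $1$ near $p$ and is supported where $y$ is a chart. Under $\omega^2d\theta$, every moment of $Y_m$, $w/h$ and $V/h$ is bounded as $h\to0$. The derivatives of $\chi$ contribute exponentially small terms. With $F$ from Proposition 4.2, equation (10) gives
$$F_i-hZ_i\Big(\Psi+\frac{|w|^2}{2h^2}\Big)=O\big((h+|w|+|w|^2/h)\,\Pi\big).$$
Thus $\|hZ_i\omega+F_i\omega\|_2=O(h)$, and (9) gives $\mathcal E(\omega)=\Sigma_{m_*}+O(h^2)$.

*Lower bound.* Choose $0<\eta\le h^4$ so small that the lowest eigenvalue $\delta'$ of the elliptic form $\mathcal E(\omega)+\eta\|\nabla\omega\|_2^2$ is at most $\delta_h(V)+h^2$. Let $\omega$ be its normalised eigenfunction, and write $[f]=\int f\omega^2$. For Lipschitz $\phi$, testing the eigenvalue equation against $\phi^2\omega$ gives
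$$\mathcal E(\phi\omega)\le\Big[\delta'\phi^2+h^2\sum_i(Z_i\phi)^2+h^4|\nabla\phi|^2\Big].\tag{12}$$
On the other hand, for each $M\le m_*$, Proposition 4.2 and (9) give
$$\mathcal E(\phi\omega)\ge\Big[\big(\Sigma_M+\tfrac12|w|^2-Ch^2\Pi\big)\phi^2\Big].\tag{13}$$

We claim that $[\Pi]=O(1)$ for each $M$ and each exponent. The function $\sqrt V$ is Lipschitz, and $[V]\le\delta'\le Ch$. Taking $\phi=V^{j/2}$ in (12) gives
$$[V^{j+1}]\le C_j\big(h[V^j]+h^2[V^{j-1}]\big),\qquad j\ge1 .$$
So every moment of $V/h$ is bounded. As $|Y_0|^2\le CV/h$, the claim holds for $M=0$.

Suppose it holds for some $M<m_*$, and put $\Omega=|w|/s_{M+1}$. The upper bound shows that $\delta'-\Sigma_M\le Cs_{M+1}^2$. By Lemma 2.2(3),
$$h|Z_iw|\le Ch(s_M|Y_M|+|w|+V)\le Cs_{M+1}^2(\Pi+\Omega).$$
Take $\phi=|w|^j$ with $j\ge1$ in (12) and (13), and divide by $s_{M+1}^{2j+2}$. The result is
$$[\Omega^{2j+2}]\le C_j\big[\Pi\,(\Omega^{2j}+\Omega^{2j-2})\big].$$
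By Young's inequality, every moment of $\Omega$ is bounded. Since $|Y_{M+1}|\le\Omega$, the claim holds for $M+1$.

Finally, (13) with $M=m_*$ and $\phi=1$ gives $\delta_h(V)+h^2\ge\mathcal E(\omega)\ge\Sigma_{m_*}-Ch^2$. ∎

Combining this with Theorem 3.3 proves the main result.

**Theorem 4.4.** *Let $\gamma:\Theta\to\Lambda$ be smooth. Suppose that $e=|d\gamma|^2$ attains its maximum only at $p$, with non-degenerate hessian. Define $K_m$ by (3), with $Z_i=\nabla\gamma^i$ and $V=e(p)-e$. Then*
$$r_\epsilon(\Theta)=\epsilon^2\Big\{e(p)-\sum_{m=0}^{n-1}(2\epsilon)^{2-2^{-m}}\operatorname{Tr}\sqrt{K_m}\Big\}+O(\epsilon^4).$$

**Remarks.** 1/ Suppose that $\gamma$ has constant rank near $p$. Each $Z_i$ with $i>k$ is then a combination of $Z_1,\dots,Z_k$ with coefficients vanishing at $p$. So $L_iT\subset E_0$, and $K_m=0$ for $m\ge2$. Thus the first brackets contribute at order $\epsilon^{7/2}$, while the longer brackets in Hörmander's condition contribute nothing before order $\epsilon^4$.

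2/ The coefficients do not depend on the embedding $\iota$, except through the metric it induces. The term of order $\epsilon^4$ is not determined here.

### 4.2. Degenerate maxima

The *order* of a function $f$ at $\theta$ is the least $l\ge0$ for which some $Z_{i_1}\cdots Z_{i_l}f(\theta)$ is non-zero, or $\infty$ if there is none.

We use the existence of privileged coordinates ([2, §4], [11, §2.1]). If a family of smooth vector fields generates $T_p\Theta$ under brackets, there are coordinates $x_j$ centred at $p$ and integers $n_j\ge1$ with the following property. A smooth function has order at least $l$ at $p$, for that family, if and only if it is $O(\|x\|^l)$, where $\|x\|=\sum|x_j|^{1/n_j}$.

The lower bound in the next proof is an uncertainty principle of a standard kind [7].

**Theorem 4.5.** *Let $\gamma$ be non-constant, and let $\nu$ be the supremum over $\Theta$ of the order of $V=\max e-e$. If $\nu<\infty$, then for small $\epsilon$*
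$$c\,\epsilon^{4-4/(\nu+2)}\le\epsilon^2\max e-r_\epsilon(\Theta)\le C\,\epsilon^{4-4/(\nu+2)}.$$
*If $\nu=\infty$, the difference is $O(\epsilon^{4-t})$ for every $t>0$.*

*Proof.* By Theorem 3.3 it suffices to estimate $\delta_h(V)$.

*Upper bound.* Let $1\le l\le\nu$ be finite, and let $V$ have order at least $l$ at $p$. Then $e(p)=\max e>0$, so there are an $i$ and a function $f$ with $f(p)=0\ne Z_if(p)$. Adjoin to the family the coordinate fields multiplied by $f^l$. Taking $l$ brackets with $Z_i$ shows that the enlarged family generates $T_p\Theta$, and $V$ still has order at least $l$ at $p$.

In privileged coordinates, take $\omega=\phi(x_1/\rho^{n_1},\dots,x_n/\rho^{n_n})$ for a fixed bump function $\phi$. On its support, $V=O(\rho^l)$ and $Z_ix_j=O(\rho^{n_j-1})$. Hence $\delta_h(V)\le C(h^2\rho^{-2}+\rho^l)$. The choice $\rho^{l+2}=h^2$ gives $\delta_h(V)\le Ch^{2l/(l+2)}$.

*Lower bound.* Let $\nu<\infty$. For a word $I=(i_1,\dots,i_l)$ with $l\le\nu$, let $\Phi_t^I$ follow $Z_{i_1},\dots,Z_{i_l}$ in turn for times $t_1,\dots,t_l$. By compactness, each $\theta$ has such a word with $|Z_{i_1}\cdots Z_{i_l}V(\theta)|\ge c$. For that word, the Taylor polynomial of degree $l$ of $t\mapsto V(\Phi^I_{\rho t}\theta)$ has a coefficient of size at least $c\rho^l$, and the remainder is $O(\rho^{l+1})$.

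All norms on polynomials of degree at most $l$ are equivalent. So the polynomial has size at least $c\rho^l$ on a subset of the unit cube of measure at least $c$. Therefore, for small $\rho$ and all $\theta$,
$$\sum_I\int_{[0,1]^\nu}\min\{V(\Phi_{\rho t}^I\theta),\rho^\nu\}\,dt\ge c\rho^\nu .$$
Multiply by $\omega(\theta)^2$ and integrate over $\Theta$. With $\Phi=\Phi^I_{\rho t}$, use $\omega^2\le2(\omega\circ\Phi)^2+2(\omega\circ\Phi-\omega)^2$. The flows have bounded jacobians, and $\|\omega\circ\Phi-\omega\|_2\le C\rho\sum\|Z_i\omega\|_2$. Hence
$$c\rho^\nu\|\omega\|_2^2\le\int V\omega^2+\rho^{\nu+2}\sum_i\|Z_i\omega\|_2^2 .$$
The choice $\rho^{\nu+2}=h^2$ gives $\delta_h(V)\ge ch^{2\nu/(\nu+2)}$. ∎

## 5. Least Favourable Submodels and Priors

This section keeps the hypotheses of Theorem 4.4.

### 5.1. Submodels

A *submodel* is a submanifold $S\subset\Theta$ that does not depend on $\epsilon$. Its minimax risk for estimating $\gamma|_S$ satisfies $r_\epsilon(S)\le r_\epsilon(\Theta)$.

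**Theorem 5.1.**

1. *The least dimension of a submodel with $r_\epsilon(S)=r_\epsilon(\Theta)+o(\epsilon^2)$ is $\dim E_0=\operatorname{rank}d_p\gamma$.*
2. *For each $m\ge0$, the least dimension of a submodel with $r_\epsilon(S)=r_\epsilon(\Theta)+o(\epsilon^{4-2^{-m}})$ is $\dim E_{m+1}$.*
3. *Some submodel of dimension $\dim E_{m_*}$ has $r_\epsilon(S)=r_\epsilon(\Theta)+O(\epsilon^4)$.*

*Proof.* Let $Z_i^\perp$ be the component of $Z_i$ normal to $S$ for the riemannian metric. The gradients of $\gamma|_S$ are $Z_i-Z_i^\perp$, and
$$|d(\gamma|_S)|^2=e-\sum_i|Z_i^\perp|^2 .$$
By Theorem 3.3, the leading terms can agree only if $p\in S$ and $E_0\subset T_pS$. Assume this. Then $Z_i^\perp(p)=0$; let $B_i$ be its derivative at $p$, a linear map on $T_pS$. Theorem 4.4 applies to $S$, with the same leading term and with the inner product
$$Q_S(v,v)=Q(v,v)+\sum_i|B_iv|^2 .$$

Let $(\mathrm C_m)$ be the statement that $E_m\subset T_pS$ and every $B_i$ vanishes on $E_m$. The statement $(\mathrm C_{-1})$ is trivially true. If $(\mathrm C_{m-1})$ holds, then $S$ and $\Theta$ share the data listed in Lemma 2.1. Hence $E_m\subset T_pS$, the coefficients $\kappa_0,\dots,\kappa_{m-1}$ agree, and the coefficients $\kappa_m$ agree if and only if every $B_i$ vanishes on $T_m$.

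By induction, $\kappa_0,\dots,\kappa_m$ all agree if and only if $(\mathrm C_m)$ holds, and in that case $E_{m+1}\subset T_pS$. This proves the lower bounds on the dimension.

Conversely, let $S_j$ coincide near $p$ with $\{y\in E_j\}$, where $y$ is the chart of Lemma 2.2. If $\dim E_j<n$, one may take an embedded sphere containing a small disc of this set; otherwise take $S_j=\Theta$. By Lemma 2.2(3), $S_j$ satisfies $(\mathrm C_{j-1})$, and $S_{m_*}$ satisfies every $(\mathrm C_m)$. So $S_0$, $S_{m+1}$ and $S_{m_*}$ serve for the three assertions. ∎

### 5.2. Priors

The variances suggested in section 1.2 hold for all nearly optimal priors, including the exactly least favourable ones.

**Corollary 5.2.** *Let $\lambda_\epsilon$ be probability measures on $\Theta$ whose Bayes risks are $r_\epsilon(\Theta)+O(\epsilon^4)$. Let $f$ be smooth with $f(p)=0$. Suppose that $d_pf$ vanishes on $E_{m-1}$ and equals $Q(u,\cdot)$ on $T_m$, where $0\ne u\in T_m$. Then*
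$$\int f^2\,d\lambda_\epsilon\sim\tfrac12\,Q\big(\sqrt{K_m}\,u,u\big)\,(2\epsilon)^{2-2^{-m}}.$$

*Proof.* For small $|t|$, the function $V-tf^2$ is a well. The Bayes risk of $\lambda_\epsilon$ plus $\epsilon^2t\int f^2d\lambda_\epsilon$ is at most $r_\epsilon[tf^2]$. So Theorem 3.3 gives
$$t\int f^2d\lambda_\epsilon\le\delta_{2\epsilon}(V)-\delta_{2\epsilon}(V-tf^2)+O(\epsilon^2).$$
Apply Proposition 4.3, and Lemma 2.1 with $J=1-t\,u\otimes u$. After division by $(2\epsilon)^{2-2^{-m}}$, the right side tends to $\frac t2Q(\sqrt{K_m}\,u,u)+O(t^2)$ as $\epsilon\to0$. Now let $t\to0$ from each side. ∎

## 6. Applications

### 6.1. Submersions

Let $\gamma$ be a submersion onto a $k$-manifold. Any complement to $\ker d\gamma$ and any positive function $e$ arise from some metric on $\Theta$: make the complement orthogonal to the fibres, and give it $k/e$ times the pulled-back metric. By Nash's theorem, this metric comes from an embedding.

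If $n\ge k(k+1)/2$, the complement can be chosen so that the $b_{ij}$, $i<j\le k$, are independent. By Theorem 5.1, every submodel of dimension less than $k(k+1)/2$ then falls short of $r_\epsilon(\Theta)$ by at least a positive multiple of $\epsilon^3$. Some submodel of exactly that dimension falls short by only $O(\epsilon^4)$.

For a concrete case, let $\Theta$ be the unit sphere in $\mathbb R^4$ and $\Lambda$ the 2-sphere of radius $\frac12$. Take stereographic coordinates $x$ with origin $p$, and let $\gamma$ be the dilation $x\mapsto\sqrt2\,x$ followed by the Hopf map. The dilation has conformal factor $\varphi=\sqrt2\,(1+|x|^2)/(1+2|x|^2)$, so
$$e=2\varphi^2=4-2\,\mathrm{dist}(\theta,p)^2+\cdots .$$
Thus $Q$ is twice the round metric, and $a_1=a_2=2$.

For the Hopf map, the bracket of two orthonormal horizontal fields has vertical part of length $2$. Hence $b_{12}$ has round length $2\varphi(p)^3=4\sqrt2$, and the non-zero eigenvalue of $K_1$ is $64/8=8$. Theorem 4.4 gives
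$$r_\epsilon(S^3)=4\epsilon^2-8\epsilon^3-8\epsilon^{7/2}+O(\epsilon^4).$$

Now let $S$ be a surface through $p$ tangent to $E_0$, and let $B$ be the $2\times2$ matrix of normal components $B_iz_j$. Brackets of fields tangent to $S$ are tangent to $S$, so $|B_{12}-B_{21}|=4\sqrt2$. The singular values of $B$ therefore sum to at least $4\sqrt2$, and
$$\kappa_0(S)=\operatorname{Tr}\sqrt{4+B^*B}\ge\sqrt{16+32}=4\sqrt3 .$$
Any other surface has a smaller leading term. So every surface satisfies
$$r_\epsilon(S)\le4\epsilon^2-8\sqrt3\,\epsilon^3+O(\epsilon^4).$$

### 6.2. Singular maps

Let $\Theta$ be any $n$-manifold, with coordinates $x_0,\dots,x_{n-1}$ centred at $p$ and a metric $\mathbf g_0$ that is euclidean near $p$. Let $\gamma:\Theta\to\mathbb R^n$ be given near $p$ by
$$\gamma=(x_0,\ x_0x_1,\ x_1x_2,\ \dots,\ x_{n-2}x_{n-1}).$$
Passing to the metric $\mathbf g_0/\varphi$ multiplies $e$ and the $Z_i$ by $\varphi$. Choose $\varphi>0$ so that $e=1-|x|^2$ near $p$ and $e<1$ elsewhere, and embed $\Theta$ isometrically.

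Then $\varphi=1+O(|x|^2)$, and $Q$ is the standard inner product. Up to $O(|x|^2)$, the gradients are $\partial_0$ and $x_{m-1}\partial_m+x_m\partial_{m-1}$ for $1\le m<n$. By (3), $T_m$ is the $x_m$-axis, $\kappa_0=1$ and $\kappa_m^2=\frac12\kappa_{m-1}$. Hence $\kappa_m=2^{2^{-m}-1}$ for $m<n$, and all $n$ terms occur:
$$r_\epsilon(\Theta)=\epsilon^2-2\epsilon^3-2\epsilon^{7/2}-2\epsilon^{15/4}-\dots-2\epsilon^{4-2^{1-n}}+O(\epsilon^4).$$
Here $E_{n-1}=T_p\Theta$. By Theorem 5.1, no proper submodel reproduces this risk up to $O(\epsilon^4)$, although $\gamma$ has rank one at the hardest point.
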